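# A Short Proof of the Regret Bound for Mixed-Input Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Huang *et al.* stated a Bayesian regret bound of order $\sqrt{mT^{\alpha+1}\log T}$ for $T$ rounds of Thompson sampling with a multioutput Gaussian process over $m$ categories. This article gives a short proof in the setting of their analysis: exact posteriors, Gaussian noise, the usual derivative condition on compact convex domains, and information gain $\mathcal O(n^\alpha)$ from $n$ observations of one category. The proof needs no discretization, confidence bound, chaining, or earlier regret theorem. Its main step bounds the maximum of a Lipschitz function through the integral of its exponential. An exchange argument handles the separate sampling of correlated categories, for which the probability matching used in the original proof can fail. The bound obtained is slightly sharper in $m$.**

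***Index Terms*—Bayesian optimization, Bayesian regret, information gain, multioutput Gaussian process, Thompson sampling.**

## I. Introduction

Many black-box problems have both a categorical and a continuous input. Structural damage diagnosis, where one seeks a location and a severity, is an example. Nguyen *et al.* [2] treated each category as a bandit arm with its own Gaussian process (GP) and applied Thompson sampling (TS). Huang *et al.* [1] let the arms share data through multioutput Gaussian processes (MGPs). Their main theorem [1, Theorem 1] bounds the Bayesian regret of this method, called MAB-MGP-BO, by $\mathcal O(\sqrt{mT^{\alpha+1}\log T})$.

The arguments in [1] and [2] split the regret into a between-arm part and a within-arm part. Both parts are then bounded by quoting the regret theorem for TS with a single GP, so most of the work lies in that theorem. Russo and Van Roy [3] proved it on finite domains, using the confidence bounds of Srinivas *et al.* [4]. Kandasamy *et al.* [5] treated continuous domains by discretization.

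The simplest complete proof we know for continuous domains is that of Takeno *et al.* [6], who supplied a step missing from [5]. It uses a sequence of grids, a Gaussian tail bound over each grid, estimates of the rounding errors, and a kernel-specific Lipschitz theorem for the posterior standard deviation [7]. Recent analyses keep this structure [8], [9]. Flynn *et al.* [10] use chaining instead, in the setting of reinforcement learning. Roy *et al.* [11] avoid discretization in a frequentist analysis with inflated posterior variances.

There is a further obstacle. The Bayesian proofs above assume a draw from the joint posterior, whereas MAB-MGP-BO draws each arm separately. For correlated arms, the selected arm and the optimal arm can then have different distributions.

In this work, we bound a single quantity: the amount by which the sampled function exceeds the true function at the selected input. Assuming exact posteriors and the two assumptions of [1], on compact convex domains, we obtain:

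1) a self-contained proof of [1, Theorem 1] in which one volume inequality replaces the grids and tail bounds;
2) a reduction that covers separate draws for correlated arms at the cost of a factor 2;
3) the factor $m^{(1-\alpha)/2}$ in place of $m^{1/2}$ when $T\ge m$.

Several ingredients are borrowed. Comparing the sample with the truth is standard in posterior sampling [6], [12]. O'Donoghue and Lattimore [13] analyzed finite-armed TS through exponential moments. Contracting a convex set toward a point to bound an integral from below is a device from online learning [14], [15]. Our exchange step is a symmetrization argument, related to known comparisons between maxima of dependent and independent variables [16], [17]. The bound on the sum of variances is that of [4], applied to each arm. The contribution is their combination into a short proof, and each of these steps is proved below.

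Section II reviews the method. Section III states the theorem and derives it from three lemmas. Section IV compares the argument with earlier ones, Section V weakens the smoothness assumption, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Review of Mixed-Input Bayesian Optimization

Arm $a\in\{1,\dots,m\}$ has a random continuous objective $f_a$ on a compact convex set $\mathcal X_a\subset\mathbb R^d$ with nonempty interior. The domain is not specified in [1]; compactness and convexity accompany the derivative condition in its source [4]. At iteration $t$, the method selects $(a_t,x_t)$ and observes

$$y_t=f_{a_t}(x_t)+\epsilon_t,$$

with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$, $\sigma_\epsilon>0$. Let $\mathcal D_t$ be the data from all arms after $t$ iterations, with $\mathcal D_0=\emptyset$. A subscript $t$ on an expectation or covariance denotes conditioning on $\mathcal D_{t-1}$.

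To predict $f_a$, the method uses a zero-mean MGP, denoted $\mathcal{GP}_a$, with a fixed covariance function. As in the proof in [1, Appendix B], the posteriors are taken to be *exact*: for every $t\ge1$, the posterior of $f_a$ under $\mathcal{GP}_a$ is the conditional law of $f_a$ given $\mathcal D_{t-1}$. This holds automatically if $(f_1,\dots,f_m)$ is drawn from one MGP, with arbitrary cross covariances, and that MGP is used for every arm.

The posterior of $f_a$ is a GP, whose variance at $x$ we denote by $\sigma_t^2(a,x)$. With the past inputs held fixed, this variance is the least mean squared error, under $\mathcal{GP}_a$, of a linear predictor of $f_a(x)$ from $y_1,\dots,y_{t-1}$. Discarding observations therefore cannot decrease it.

Iteration $t$ of MAB-MGP-BO [1, Algorithm 1] has two steps.

1) For each arm, draw $\tilde f_{t,a}$ from the posterior of $f_a$. Given $\mathcal D_{t-1}$, the draws are independent of each other and of the objectives.
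2) Evaluate a maximizer $(a_t,x_t)$ of $\tilde f_{t,a}(x)$, breaking ties by any measurable rule.

With $f^*=\max_{a,x}f_a(x)$, the performance measure is

$$BayesRegret(T)=\mathbb E\sum_{t=1}^T\{f^*-f_{a_t}(x_t)\}.$$

## III. Convergence Analysis Without Discretization

### A. Assumptions and Regret Bound

We choose units so that every $\mathcal X_a$ has diameter at most 1 and $\operatorname{Var}f_a(x)\le1$. In particular, $\sigma_t^2\le1$. The two assumptions of [1] are as follows.

*Assumption 1:* There are $r,s>0$ such that, for all arms $a$, coordinates $i$, and $L>0$,

$$P\Big(\sup_x|\partial f_a(x)/\partial x_i|\ge L\Big)\le dr\,e^{-L^2/s^2}.$$

The supremum is explicit in [4] and is not printed in [1]. Section V covers the pointwise reading as well.

Integrating the tail gives $\mathbb E\sup_x|\partial f_a/\partial x_i|^2\le drs^2$. Since $\mathcal X_a$ is convex, the Lipschitz constant $L_a$ of $f_a$ satisfies

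$$\mathbb EL_a^2\le\ell^2,\qquad \ell=ds\sqrt r. \tag{1}$$

This is our only use of Assumption 1.

The maximum information gain of arm $a$ is

$$\gamma_{a,n}=\sup\tfrac12\log\det(I+\sigma_\epsilon^{-2}\Sigma),$$

where $\Sigma$ ranges over the prior covariance matrices of $f_a$ at $n$ points. By continuity, allowing repeated points does not change the supremum.

*Assumption 2:* There are $B>0$ and $0\le\alpha<1$ such that $\gamma_{a,n}\le Bn^\alpha$ for all $a$ and $n\ge1$.

*Theorem 1:* In the exact-posterior setting of Section II, suppose Assumptions 1 and 2 hold. For all $m\ge1$ and $T\ge2$, with $k=\min(m,T)$,

$$BayesRegret(T)\le C\sqrt{k^{1-\alpha}T^{\alpha+1}\log(mT)}\le C\sqrt{2mT^{\alpha+1}\log T}, \tag{2}$$

where $C$ depends only on $d$, $\ell$, $B$, and $\sigma_\epsilon$.

### B. Proof of the Regret Bound

Write $u^+=\max(u,0)$, and define the overestimate at iteration $t$ by

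$$\Delta_t=\tilde f_{t,a_t}(x_t)-f_{a_t}(x_t).$$

The following lemmas bound the regret by the overestimate, the overestimate by the posterior variance, and the variances by the information gain.

*Lemma 1:* For every $t$,

$$\mathbb E[f^*-f_{a_t}(x_t)]\le2\,\mathbb E\Delta_t^+.$$

*Lemma 2:* For every $t$ and $\lambda\ge1$,

$$\mathbb E\Delta_t^+\le\lambda\,\mathbb E\sigma_t^2(a_t,x_t)+\frac{1+(d+1)\log\big((2+4\ell)m\lambda^2\big)}{\lambda}. \tag{3}$$

*Lemma 3:* With $C_1=2B/\log(1+\sigma_\epsilon^{-2})$, every sequence of inputs satisfies

$$\sum_{t=1}^T\sigma_t^2(a_t,x_t)\le C_1k^{1-\alpha}T^\alpha.$$

*Proof of Theorem 1:* Take $\lambda^2=2(T/k)^{1-\alpha}\log(mT)$. Then $1\le\lambda\le mT$, so the numerator in (3) is at most $C_2\log(mT)$, with $C_2$ depending only on $d$ and $\ell$. The three lemmas give

$$\begin{aligned}
BayesRegret(T)&\le2\lambda C_1k^{1-\alpha}T^\alpha+\frac{2C_2T\log(mT)}{\lambda}\\
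&=\sqrt2\,(2C_1+C_2)\sqrt{k^{1-\alpha}T^{\alpha+1}\log(mT)}.
\end{aligned}$$

The second inequality in (2) follows from $k\log(mT)\le2m\log T$. This is immediate for $m\le T$. For $m>T$, the left side equals $2T\log T+T\log(m/T)$, and $T\log(m/T)\le m-T\le2(m-T)\log T$. ■

A fixed initial design can be placed in $\mathcal D_0$ without changing the proof. If its points count toward the regret, each adds $\mathbb Ef^*\le(1+\ell)\sqrt m$.

## IV. Illustration and Comparison

### A. A Three-Arm Example

Let $\xi_1,\xi_2$ be independent standard normal variables, and consider the constant objectives

$$f_1\equiv\xi_1,\qquad f_2\equiv\xi_2,\qquad f_3\equiv(\xi_1+\xi_2)/2.$$

This MGP has the covariance pattern of [1, eq. (7)] and satisfies both assumptions. Almost surely, arm 3 is not optimal. However, the first iteration selects arm 3 whenever its draw is positive and the other two draws are negative, which has probability $1/8$.

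The equality in distribution of the selected and optimal arms, used in [1, Appendix B], can therefore fail even with exact posteriors. Lemma 1 does not require it.

### B. Comparison With the Discretization Proof

If all arms are instead drawn from their joint posterior, then $\mathbb Ef^*=\mathbb E\tilde f_{t,a_t}(x_t)$, and the expected regret of iteration $t$ equals $\mathbb E\Delta_t$. The proofs of Lemmas 2 and 3 do not use independence between arms. These two lemmas alone therefore prove (2) for ordinary TS, the algorithm studied in [6]. Table I compares the arguments.

TABLE I. STEPS OF THE TWO PROOFS

| Task | Takeno *et al.* [6] | This article |
|---|---|---|
| Continuous domain | A grid for each iteration, with rounding errors | Inequality (7) |
| Gaussian deviations | Uniform tail bound, then a second-moment bound | Identity (5) and Jensen's inequality |
| Regularity of the posterior variance | Kernel-specific theorem [7] | Inequality (6) |
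| Sum over iterations | Cauchy–Schwarz and information gain | Information gain |
| Separate draws for correlated arms | Not treated | Lemma 1 |

## V. Application to Weaker Smoothness Conditions

Theorem 1 remains true if Assumption 1 is replaced by $\mathbb EL_a^2\le\ell^2$, where $L_a$ is now the Hölder constant of $f_a$ for an exponent $\theta\in(0,1]$. In the proof of Lemma 2, replace Lipschitz constants by $\theta$-Hölder constants and the contraction ratio $1/S$ by $S^{-1/\theta}$. The factor $d+1$ in (3) becomes $d/\theta+1$, so $C$ also depends on $\theta$. Nothing else changes.

This extension covers the reading of Assumption 1 in which the tail bound holds only at each fixed $x$. In that case $\mathbb E|\partial f_a(x)/\partial x_i|^2\le drs^2$. Gaussian difference quotients that converge almost surely also converge in $L^2$, so $x\mapsto f_a(x)$ is $\ell$-Lipschitz as a map into $L^2$. Gaussianity then gives

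$$\mathbb E|f_a(x)-f_a(x')|^{4d}\le c_d\,\ell^{4d}\|x-x'\|^{4d},$$

with $c_d$ depending only on $d$. Composing with the nearest-point projection onto $\mathcal X_a$ extends this bound to a unit cube containing $\mathcal X_a$.

We now apply Kolmogorov's criterion [18, Ch. I, Theorem 2.1]. If a continuous process on the unit cube satisfies $\mathbb E|Z(x)-Z(x')|^q\le c\|x-x'\|^{d+\eta}$, with $q\ge1$ and $\eta>0$, then for $0<\theta<\eta/q$ its $\theta$-Hölder constant has a $q$th moment bounded in terms of $c,d,q,\eta,\theta$. The choice $q=4d$, $\eta=3d$, $\theta=1/2$ gives the required condition. The criterion is needed only for this alternative reading.

## VI. Conclusion

We proved the regret bound of Huang *et al.* from an exchange of two identically distributed variables, a volume inequality, and a determinant identity. The argument allows arbitrary correlation between arms and applies to both separate and joint posterior draws.

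Like the analysis in [1], it assumes exact posteriors. Models fitted separately for each arm, with hyperparameters re-estimated during the run, need not have this property, and no guarantee for them is claimed here.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

*Proof:* Condition on $\mathcal D_{t-1}$. Put

$$M_a=\max_xf_a(x),\qquad \tilde M_a=\max_x\tilde f_{t,a}(x),\qquad N_a=\max_{b\ne a}\tilde M_b,$$

with $N_a=-\infty$ if $m=1$. The regret of the iteration is $(f^*-\tilde M_{a_t})+\Delta_t$, and $\tilde M_{a_t}=\max(\tilde M_a,N_a)$ for every $a$.

For a fixed arm, $M_a$, $\tilde M_a$, and $N_a$ are independent, and the first two have the same law. Exchanging these two in each summand gives

$$\begin{aligned}
\mathbb E_t[f^*-\tilde M_{a_t}]&\le\sum_a\mathbb E_t\big(M_a-\max(\tilde M_a,N_a)\big)^+\\
&=\mathbb E_t\sum_a\big(\tilde M_a-\max(M_a,N_a)\big)^+.
\end{aligned} \tag{4}$$

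In the last sum, each term with $a\ne a_t$ vanishes because $\tilde M_a\le N_a$. The remaining term is at most $\Delta_t^+$ because $M_{a_t}\ge f_{a_t}(x_t)$. Adding $\mathbb E_t\Delta_t\le\mathbb E_t\Delta_t^+$ and taking expectations proves the lemma. ■

### B. Proof of Lemma 2

*Proof:* Define

$$W_a(x)=\lambda\big(\tilde f_{t,a}(x)-f_a(x)\big)-\lambda^2\sigma_t^2(a,x).$$

Given $\mathcal D_{t-1}$, the difference $\tilde f_{t,a}(x)-f_a(x)$ is $\mathcal N(0,2\sigma_t^2(a,x))$. Hence, for every fixed $x$,

$$\mathbb E\,e^{W_a(x)}=1. \tag{5}$$

Let $K_a$ be the Lipschitz constant of $W_a$. By the Cauchy–Schwarz inequality and $\sigma_t\le1$,

$$\begin{aligned}
|\sigma_t^2(a,x)-\sigma_t^2(a,x')|&=\big|\operatorname{Cov}_t\big(f_a(x)-f_a(x'),\,f_a(x)+f_a(x')\big)\big|\\
&\le2(\mathbb E_tL_a^2)^{1/2}\|x-x'\|.
\end{aligned} \tag{6}$$

Since $\tilde f_{t,a}$ has the same law as $f_a$, (1) and (6) give $\mathbb EK_a\le2\lambda\ell+2\lambda^2\ell\le4\ell\lambda^2$.

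Let $\nu_a$ be the uniform probability measure on $\mathcal X_a$, and set

$$S=1+\sum_{a=1}^m\Big(K_a+\int e^{W_a}\,d\nu_a\Big).$$

By (5), $\mathbb ES\le1+m(4\ell\lambda^2+1)\le(2+4\ell)m\lambda^2$.

Fix any realization, any arm $a$, and any $x\in\mathcal X_a$. The contracted set $x+(\mathcal X_a-x)/S$ lies in $\mathcal X_a$ by convexity and has $\nu_a$-measure $S^{-d}$. Its points are within distance $1/S$ of $x$, and $K_a\le S$, so $W_a\ge W_a(x)-1$ on this set. Therefore

$$S\ge\int e^{W_a}\,d\nu_a\ge S^{-d}e^{W_a(x)-1}. \tag{7}$$

Taking logarithms at $(a,x)=(a_t,x_t)$ yields

$$\lambda\Delta_t\le\lambda^2\sigma_t^2(a_t,x_t)+1+(d+1)\log S.$$

The right side is nonnegative, so it also bounds $\lambda\Delta_t^+$. Taking expectations and using $\mathbb E\log S\le\log\mathbb ES$ gives (3). ■

### C. Proof of Lemma 3

*Proof:* Suppose arm $a$ is selected $T_a\ge1$ times, and regard the inputs as fixed. Let $v_j\in[0,1]$ be the variance of $f_a$ at its $j$th input, given only the previous observations of that arm. By Section II, the corresponding $\sigma_t^2(a_t,x_t)$ is at most $v_j$.

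The observations of arm $a$ have covariance matrix $\Sigma+\sigma_\epsilon^2I$, where $\Sigma$ is the prior covariance matrix at its inputs. The determinant of this matrix is the product of the successive conditional variances $v_j+\sigma_\epsilon^2$. By concavity of the logarithm,

$$\log(1+\sigma_\epsilon^{-2})\sum_jv_j\le\sum_j\log(1+\sigma_\epsilon^{-2}v_j)=\log\det(I+\sigma_\epsilon^{-2}\Sigma)\le2BT_a^\alpha.$$

Thus arm $a$ contributes at most $C_1T_a^\alpha$. At most $k$ arms are selected and their counts sum to $T$, so concavity of $u^\alpha$ gives $\sum_{a:T_a\ge1}T_a^\alpha\le k^{1-\alpha}T^\alpha$. ■

## References

[1] C. Huang, J. Lee, Y. Zhang, S. Zhou, and J. Tang, "Mixed-input Bayesian optimization method for structural damage diagnosis," *IEEE Trans. Rel.*, 2022, doi: 10.1109/TR.2022.3179602.

[2] D. Nguyen, S. Gupta, S. Rana, A. Shilton, and S. Venkatesh, "Bayesian optimization for categorical and category-specific continuous inputs," in *Proc. AAAI Conf. Artif. Intell.*, 2020, pp. 5256–5263.

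[3] D. Russo and B. Van Roy, "Learning to optimize via posterior sampling," *Math. Oper. Res.*, vol. 39, no. 4, pp. 1221–1243, 2014.

[4] N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, pp. 3250–3265, 2012.

[5] K. Kandasamy, A. Krishnamurthy, J. Schneider, and B. Póczos, "Parallelised Bayesian optimisation via Thompson sampling," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2018.

[6] S. Takeno, Y. Inatsu, M. Karasuyama, and I. Takeuchi, "Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds," in *Proc. Int. Conf. Mach. Learn.*, 2024, arXiv:2311.03760.

[7] S. Kusakawa *et al.*, "Bayesian optimization for cascade-type multistage processes," *Neural Comput.*, vol. 34, no. 12, 2022.

[8] S. Takeno and S. Iwazaki, "On regret bounds of Thompson sampling for Bayesian optimization," 2026, arXiv:2603.09276.

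[9] S. Sugiura, I. Takeuchi, and S. Takeno, "Randomized kriging believer for parallel Bayesian optimization with regret bounds," 2026, arXiv:2603.01470.

[10] H. Flynn, J. Watson, I. Posner, and J. Peters, "Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces," 2026, arXiv:2603.08287.

[11] S. Roy, P. Jaiswal, A. Bhattacharya, D. Pati, and B. K. Mallick, "Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors," 2026, arXiv:2602.14472.

[12] I. Osband, D. Russo, and B. Van Roy, "(More) efficient reinforcement learning via posterior sampling," in *Proc. Adv. Neural Inf. Process. Syst.*, 2013.

[13] B. O'Donoghue and T. Lattimore, "Variational Bayesian optimistic sampling," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021, arXiv:2110.15688.

[14] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Mach. Learn.*, vol. 35, pp. 193–205, 1999.

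[15] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, pp. 169–192, 2007.

[16] S. Chawla, J. D. Hartline, D. Malec, and B. Sivan, "Prior-independent mechanisms for scheduling," in *Proc. ACM Symp. Theory Comput.*, 2013, arXiv:1305.0597.

[17] A. Kontorovich, "Decoupling maximal inequalities," 2023, arXiv:2302.14150.

[18] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Berlin, Germany: Springer, 1999.
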